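# Minimax copula estimation from first deaths and short observation windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonparametric estimation of the copula of two lifetimes when few couples, or none, show both deaths. Each of $n$ couples is followed either up to its first death, or through both deaths within a window whose length $w$ tends to zero. The age difference is observed, has a positive continuous density, and does not affect the law of the lifetimes. The log-survival function has known Hölder smoothness $\beta\ge3$, and the hazards are positive. The target is the copula given survival to fixed reference ages, on a compact rectangle within the observable range.

Let $N=nw$, with $N=n$ when there is no window, and let $N$ grow at least like a power of $n$. We show that the minimax pointwise mean squared error is of order $L/N$ and that the minimax uniform error is of order $L/\sqrt N$. Here $L=(\log N)/(2\beta)$ for first deaths, and $L=\min\{(\log N)/(2\beta),\frac12\log(1/w)\}$ when both deaths are recorded. We find both exact constants and an explicit estimator that attains them. In particular, a nearly parametric rate is possible without any complete pair, and second deaths do not improve either constant when $nw^{\beta+1}$ is bounded.

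**Key words:** Copula function, bivariate censoring, left truncation, competing risks, hazard gradient, exact minimax constant, Gaussian free field.

**Short title:** Copula estimation from first deaths.

# 1 Introduction

The dependence between two lifetimes $T_1$ and $T_2$ is described by their copula. Under censoring, a nonparametric estimator of the copula is obtained by inverting the margins of an estimator of the joint distribution. Gribkova and Lopez (2013) carried this out for estimators that put weights on the doubly uncensored pairs. They proved $n^{1/2}$-convergence for a fixed censoring mechanism under which such pairs cover the support.

Their life insurance application raises a different question. It involves 11,454 couples, who entered the study at various ages and were watched for five years. Only 1.8% of them provide a complete pair, and the delayed entry is left aside in their analysis. The scarcity is structural: a window of length $w$ yields about $nw$ first deaths but only about $nw^2$ complete pairs. How well can the copula be estimated from such data, and are the complete pairs needed at all?

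The general theory of bivariate censoring does not answer this. The results of Dabrowska (1988), van der Laan (1996) and Ertefaie et al. (2026) concern a fixed mechanism with a positive proportion of complete pairs. So do those of Lopez (2012), who allows truncation. Frees et al. (1996) account for the window through a parametric likelihood.

Without second deaths, the problem is one of dependent competing risks, where the copula is in general not identified (Tsiatis (1975)). Heckman and Honoré (1989, 1990) showed that covariates, and in particular an observed shift between the latent variables, can restore identification. Fermanian (2003) studied kernel estimators in their covariate model. Recent methods assume a parametric copula (Czado and Van Keilegom (2023), Hiabu et al. (2025)) or an Archimedean one (Tedesco (2026)), or estimate covariate effects instead of the copula (Shih et al. (2026)). We know of no optimal rate for an unrestricted smooth copula in these settings.

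Our starting point is Example 3 of Gribkova and Lopez (2013), in which the age difference within a couple is observed. They use it to link the two censoring times. It is also an observed shift between the two lifetimes. Under the assumptions summarized in the abstract and detailed in section 2, we prove that

$$
\inf_{\tilde{\mathfrak C}}\sup_{S}\mathbb E\{\tilde{\mathfrak C}(u,v)-\mathfrak C(u,v)\}^2\sim \sigma_*^2\frac LN,
\qquad
\inf_{\tilde{\mathfrak C}}\sup_{S}\mathbb E\sup_{\mathcal C}|\tilde{\mathfrak C}-\mathfrak C|\sim\kappa_*\frac{L}{\sqrt N}.
\tag{1.1}
$$

Here $S$ ranges over a Hölder class of survival functions, $\mathfrak C$ is the survival copula given survival to reference ages, $\mathcal C$ is a compact rectangle, and $\sigma_*,\kappa_*$ are suprema of explicit local constants. The precision is therefore governed by the number of deaths, not by the number of complete pairs.

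The mechanism is the following. First deaths give noisy observations of the hazard gradient $-\nabla\log S$, which determines $S$ up to a constant factor (Marshall (1975)). Recovering a planar function from noisy differences costs a logarithmic variance, as is known for networks (Barooah and Hespanha (2007)). The error resembles a Gaussian free field, whose maximum was found by Bolthausen et al. (2001). Inverting the margins adds two one-dimensional fields, which leads to a variational constant of the kind found by Bolthausen and Kistler (2006).

Section 2 presents the model and three observation schemes. Section 3 constructs the estimator and bounds its risk. Section 4 gives the matching lower bounds. The technical proofs are gathered in the Appendix.

# 2 Model description and examples

Section 2.1 defines the parameter space and the target. Section 2.2 describes the data.

## 2.1 General setup

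Inequalities between vectors are componentwise, and $\mathbf 1=(1,1)$. Ages are measured in a common unit, from origins chosen so that the ages of interest lie in $(0,1)$. The vector $T=(T_1,T_2)$ has a density and survival function $S(t)=\mathbb P(T>t)=e^{-\Lambda(t)}$. Put

$$
\lambda_j=\partial_j\Lambda,\qquad \lambda_{12}=\lambda_1\lambda_2-\partial_{12}\Lambda .
$$

Then $-\partial_jS=\lambda_jS$, and the density is $\lambda_{12}S$. Fix $\beta\ge3$, $B>1$, $\alpha\in(0,1/2)$ and $u_*\in(0,1)$. The reference ages are $a=(\alpha,\alpha)$.

**Assumption 1** *The function $S$ belongs to the class $\Sigma$, supposed nonempty, defined by:*

1. *$\|\Lambda\|_{C^\beta([0,2]^2)}<B$, for the usual Hölder norm;*
2. *$\lambda_1,\lambda_2,\lambda_{12}>1/B$ on $[0,2]^2$;*
3. *$S(1-\alpha,\alpha)<u_*S(a)$ and $S(\alpha,1-\alpha)<u_*S(a)$.*

Let $\mathfrak C$ be the survival copula of $T$ given $T>a$. Some conditioning of this kind is unavoidable under delayed entry. Fix a closed rectangle $\mathcal C\subset(u_*,1)^2$ with nonempty interior. For $(u,v)\in\mathcal C$, define $t_1,t_2$ by $S(t_1,\alpha)=uS(a)$ and $S(\alpha,t_2)=vS(a)$, and set

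$$
z^0=(t_1,t_2),\quad z^1=(t_1,\alpha),\quad z^2=(\alpha,t_2),\quad z^3=a .
$$

Then $\mathfrak C(u,v)=S(z^0)/S(a)$. The four points lie in $\mathcal T=[\alpha,1-\alpha]^2$. The numbers $t_j$ stay away from $\alpha$ and $1-\alpha$, uniformly over $\Sigma$ and $\mathcal C$.

## 2.2 Examples

We observe $n$ independent couples under one of the following schemes. In each of them, $\varepsilon$ is the age difference and $\delta_j=\mathbb 1_{Y_j=T_j}$.

**Scheme I: first death, no truncation.** The variables $T$, $\varepsilon$ and $C_1$ are independent. The density $g$ of $\varepsilon$ is continuous and positive on $[-1,1]$. The function $\mathbb P(C_1\ge\cdot)$ is continuous and positive on $[0,1]$, and $C_1=\infty$ is allowed. We observe $(\varepsilon,Y,\delta)$, where

$$
Y_1=\min(T_1,T_2-\varepsilon,C_1),\qquad Y_2=Y_1+\varepsilon. \tag{2.1}
$$

By convention, $w=1$ and the entry ages are $E=(-\infty,-\infty)$.

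**Scheme II: first death in a window.** The entry ages $E$ of a sampled couple have a density $g$ that is continuous and positive on $[0,1]^2$ and zero elsewhere. Given $E=e$, the lifetimes have the law of $T$ given $T>e$. Put $\varepsilon=E_2-E_1$ and $(C_1,C_2)=E+w\mathbf 1$, where $w=w_n\in(0,1]$ converges, possibly to zero. We observe $(E,Y,\delta)$, with $Y$ as in (2.1).

**Scheme III: both deaths in a short window.** This is Scheme II with $Y_j=\min(T_j,C_j)$ for $j=1,2$, and with $w\to0$.

In all three schemes, a single function $S$ applies whatever the age difference. Identification from first deaths rests on this hypothesis.

**Assumption 2** *The exposure $N=nw$ satisfies $\liminf \log N/\log n>0$.*

When its first member has age $x$, a couple is at risk of a first death if

$$
R(x):=\mathbb 1\{E_1<x\le\min(T_1,T_2-\varepsilon,C_1)\}=1.
$$

This indicator is observed in every scheme. We have $\mathbb E[R(x)\mathbb 1_{\varepsilon\in dy}]=w\rho_n(x,x+y)\,dy$, where

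$$
\rho_n(t)=
\begin{cases}
g(t_2-t_1)\,\mathbb P(C_1\ge t_1)\,S(t)&\text{in Scheme I},\\[1mm]
\displaystyle\int_0^1 g(t-xw\mathbf 1)\frac{S(t)}{S(t-xw\mathbf 1)}\,dx&\text{in Schemes II and III}.
\end{cases}
$$

On compact subsets of $(0,1)^2$, and uniformly over $\Sigma$, these functions are equicontinuous, bounded, bounded away from zero, and converge uniformly. Let $\rho$ be their limit. If $w\to0$, then $\rho=g$.

# 3 A copula estimator based on the hazard gradient

The estimator is defined in section 3.1 and studied in section 3.2. It uses $\beta$ and $B$, but no knowledge of $g$ or of the censoring law. Put

$$
h=N^{-1/(2\beta)},\qquad
r=\begin{cases}h&\text{in Schemes I and II},\\ \max(h,\sqrt w)&\text{in Scheme III},\end{cases}
\qquad L=\log(1/r).
$$

Thus $N^{-1/6}\le h\le r\to0$ and $L\le\log N$. We always take $n$ large enough.

## 3.1 Definition of the estimator

**Integrals of the hazard gradient.** Let $\mathcal D=[\alpha/2,1-\alpha/2]^2$. For a bounded vector field $V=(V_1,V_2)$ supported in $\mathcal D$, put $A(V)=\int V\cdot\nabla\Lambda$. We estimate it by stratifying Nelson–Aalen estimators on $\varepsilon$, in the manner of McKeague and Utikal (1990).

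Let $b=N^{-1/2}$ and $I_m=[mb,(m+1)b)$ for $m\in\mathbb Z$. Define

$$
R^m(x)=\sum_{i:\varepsilon_i\in I_m}R_i(x),\qquad
\Pi V(x,x+y)=\frac1b\int_{I_m}V(x,x+y')\,dy'\quad(y\in I_m).
$$

The operator $\Pi$ is a contraction on every $L^p$. Let $D_{ji}(x)$ indicate that the first death in couple $i$ is that of member $j$ and has been observed by time $x$, time being the age of member 1. Set

$$
\hat A(V)=\sum_{j=1}^2\sum_m\sum_{i:\varepsilon_i\in I_m}\int\frac{b\,\Pi V_j(x,x+\varepsilon_i)}{R^m(x)}\,dD_{ji}(x).
$$

**From the gradient to point values.** For $\gamma\in[1/B,B]$, let

$$
\Gamma_\gamma(y)=-\frac{y}{2\pi(\gamma y_1^2+\gamma^{-1}y_2^2)} .
$$

Polar coordinates give $\int\Gamma_\gamma\cdot\nabla f=f(0)$ for every compactly supported $C^1$ function $f$. Take a smooth $\chi$ equal to one near $0$ and supported in $\{|y|\le\alpha/4\}$. Put $\varphi_\gamma=\Gamma_\gamma\cdot\nabla\chi$, a smooth function with integral one. Then, for $F$ of class $C^1$,

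$$
F(t)=\int\chi(y)\Gamma_\gamma(y)\cdot\nabla F(t+y)\,dy+\int\varphi_\gamma(y)F(t+y)\,dy. \tag{3.1}
$$

For a bounded $\varphi$ with integral zero on $\mathcal D$, let $\bar\varphi(x_2)$ be its mean over $x_1$. Define on $\mathcal D$

$$
\mathcal B\varphi(x)=-\Big(\int_{\alpha/2}^{x_1}\{\varphi(y,x_2)-\bar\varphi(x_2)\}\,dy,\ \int_{\alpha/2}^{x_2}\bar\varphi(y)\,dy\Big),
$$

and extend it by zero. Integration by parts gives $A(\mathcal B\varphi)=\int_{\mathcal D}\varphi\Lambda$.

Let $k$ be a smooth even kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Write $k_r=r^{-1}k(\cdot/r)$, $K_r=k_r\otimes k_r$ and $q(x)=\int_{-\infty}^x(k_r-k_h)$. Define

$$
\begin{aligned}
V^0_{t,\gamma}&=\{K_r*(\chi\Gamma_\gamma)\}(\cdot-t),&
V^1_{t,\gamma}&=\mathcal B\big[(K_r*\varphi_\gamma)(\cdot-t)-|\mathcal D|^{-1}\big],\\
V^2_t&=(q\otimes k_r,\ k_r\otimes q)(\cdot-t),&
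U_t&=(q\otimes q)(\cdot-t),
\end{aligned}
$$

and $V_{t,\gamma}=V^0_{t,\gamma}+V^1_{t,\gamma}+V^2_t$.

Apply (3.1) to $K_r*\Lambda$, expand $K_h=(k_r-q')\otimes(k_r-q')$, and integrate by parts. With $\bar\Lambda$ the mean of $\Lambda$ on $\mathcal D$, this gives, for $t\in\mathcal T$ and every $\gamma$,

$$
K_h*\Lambda(t)-\bar\Lambda=A(V_{t,\gamma})+\int U_t(\lambda_1\lambda_2-\lambda_{12}). \tag{3.2}
$$

The last term is a local version of the interaction term of Dabrowska (1988). It vanishes when $r=h$.

**The estimator.** On $\mathcal T'=[3\alpha/4,1-3\alpha/4]^2$, define the pilot estimators

$$
\hat\lambda_1(t)=\hat A\big((K_h(\cdot-t),0)\big),\qquad \hat\lambda_2(t)=\hat A\big((0,K_h(\cdot-t))\big).
$$

Let $\gamma(t)=\{\lambda_1(t)/\lambda_2(t)\}^{1/2}$. Define $\hat\gamma(t)$ in the same way from the pilots, clipped to $[1/B,B]$. With $H(y)=\#\{i:E_i<y\le Y_i\}$, put

$$
\hat\Lambda(t)=\hat A(V_{t,\hat\gamma(t)})+\int U_t\hat\lambda_1\hat\lambda_2-\sum_{i=1}^n\frac{\delta_{1i}\delta_{2i}U_t(Y_i)}{H(Y_i)} . \tag{3.3}
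$$

This is a continuous function of $t\in\mathcal T$. It estimates $\Lambda-\bar\Lambda$.

For $F$ continuous on $\mathcal T$, let $\tilde t_1$ be the smallest $x\in[\alpha,1-\alpha]$ such that $F(x,\alpha)-F(a)\ge-\log u$, or $1-\alpha$ if there is none. Define $\tilde t_2$ symmetrically from $v$. Finally, set

$$
\Psi(F)(u,v)=\min\{1,e^{F(a)-F(\tilde t_1,\tilde t_2)}\},\qquad \hat{\mathfrak C}_n=\Psi(\hat\Lambda).
$$

## 3.2 Asymptotic normality and risk bounds

The constants are built from

$$
s^2(t)=\frac{\sqrt{\lambda_1(t)\lambda_2(t)}}{2\pi\rho(t)}
$$

and from the following weights, evaluated at $(u,v)$:

$$
\omega_0=-\mathfrak C,\quad \omega_1=u\,\partial_1\mathfrak C,\quad\omega_2=v\,\partial_2\mathfrak C,\quad\omega_3=-(\omega_0+\omega_1+\omega_2).
$$

Put $\sigma_l=|\omega_l|s(z^l)$ and

$$
\mathcal X=\{(x_0,x_1,x_2):\ x_1^2\le2,\ x_2^2\le2,\ x_0^2+x_1^2+x_2^2\le4\}.
$$

Define

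$$
\sigma_S^2(u,v)=\sum_{l=0}^3\sigma_l^2,\qquad
\kappa_S(u,v)=\max_{x\in\mathcal X}\sum_{l=0}^2\sigma_lx_l,\qquad
\kappa_S=\max_{\mathcal C}\kappa_S(u,v).
$$

Explicitly, suppose that $\sigma_1\ge\sigma_2$, the other case being symmetric. Then

$$
\kappa_S(u,v)=\begin{cases}2(\sigma_0^2+\sigma_1^2+\sigma_2^2)^{1/2}&\text{if }\sigma_1^2\le\sigma_0^2+\sigma_2^2,\\ \sqrt2\,\{\sigma_1+(\sigma_0^2+\sigma_2^2)^{1/2}\}&\text{otherwise.}\end{cases}
$$

**Theorem 3.1** *Under Assumptions 1 and 2, the following hold in each of Schemes I to III, with $o(1)$ terms uniform over $\Sigma$.*

1. *For $(u,v)\in\mathcal C$,*
$$\frac NL\,\mathbb E\{\hat{\mathfrak C}_n(u,v)-\mathfrak C(u,v)\}^2\le\sigma_S^2(u,v)+o(1).$$
*For each $S$, moreover, $\sqrt{N/L}\,\{\hat{\mathfrak C}_n(u,v)-\mathfrak C(u,v)\}\rightsquigarrow\mathcal N(0,\sigma_S^2(u,v))$.*

2. *For every $\eta>0$,*
$$\mathbb P\Big(\frac{\sqrt N}L\sup_{\mathcal C}|\hat{\mathfrak C}_n-\mathfrak C|>\kappa_S+\eta\Big)=o(1),\qquad
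\frac{\sqrt N}L\,\mathbb E\sup_{\mathcal C}|\hat{\mathfrak C}_n-\mathfrak C|\le\kappa_S+o(1).$$

The proof uses three auxiliary results, proved in the Appendix, and the classical inequalities (T1) to (T4) recalled in section 5.1. The symbols $\lesssim$, $O$ and $o$ are uniform over $\Sigma$. An event is called *overwhelming* if its complement has probability $O(N^{-p})$ for every $p$. Write

$$
\mathcal E(V)=\int(\lambda_1V_1^2+\lambda_2V_2^2)/\rho .
$$

**Lemma 3.2** *There are an overwhelming event $\Omega_n$ and a random linear functional $M$, continuous for the supremum norm, with the following properties.*

1. *On $\Omega_n$, $|\sqrt N\{\hat A(V)-A(V)\}-M(V)|\lesssim\|V\|_1$ for all bounded $V$ supported in $\mathcal D$.*
2. *For fixed $V$, $M(V)$ is the terminal value of a centered martingale with jumps $\lesssim N^{-1/2}\|V\|_\infty$. Its predictable variation is always at most $(1+o(1))\mathcal E(\Pi V)$, and on $\Omega_n$ it is at least $(1-o(1))\mathcal E(\Pi V)$. The $o(1)$ terms are deterministic and do not depend on $V$.*

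**Proposition 3.3** *Let $Z(t)=M(V_{t,\gamma(t)})$ and $\hat f=\hat\Lambda-\Lambda+\bar\Lambda$.*

1. *We have $\|V_{t,\gamma}\|_\infty\lesssim1/r$. For at most four points $t^l\in\mathcal T$ with mutual distances bounded below, and bounded coefficients $y_l$,*
$$\mathcal E\Big(\Pi\sum_l y_lV_{t^l,\gamma(t^l)}\Big)=L\Big\{\sum_ly_l^2s^2(t^l)+o(1)\Big\}. \tag{3.4}$$
2. *On an overwhelming event,*
$$|\sqrt N\hat f(t')-Z(t)-Z'(t)|\le\Delta_n\quad\text{for all }t,t'\in\mathcal T\text{ with }|t-t'|\le r/L^2. \tag{3.5}$$
*Here $\Delta_n$ has bounded moments of every order. Each $Z'(t)$ is a sum of two variables satisfying (T1) with $v\lesssim1$ and $c\lesssim N^{-1/6}$.*

**Lemma 3.4** *Let $f$ be continuous on $\mathcal T$, with $\|f\|_\infty$ small enough. For each $(u,v)\in\mathcal C$ there are points $\tilde z^l\in\mathcal T$ such that $|\tilde z^l-z^l|\lesssim\|f\|_\infty$ and*

$$
\Psi(\Lambda+f)(u,v)-\mathfrak C(u,v)=\sum_{l=0}^3\omega_lf(\tilde z^l)+O(\|f\|_\infty^2).
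$$

**Proof of Theorem 3.1.** Take a product grid in $\mathcal T$ with origin $a$ and mesh $r/(4L^2)$. It has $e^{L+o(L)}$ points on each axis. By (T1), Lemma 3.2 and Proposition 3.3, for every $p$,

$$
\big\|\max_{\rm grid}|Z|\big\|_p\lesssim L,\qquad \big\|\max_{\rm grid}|Z'|\big\|_p\lesssim\sqrt L. \tag{3.6}
$$

Together with (3.5), this gives $\|\hat f\|_\infty\le N^{-2/5}=o(r/L^2)$ on an overwhelming event. Its complement is negligible in both risks, because $0\le\hat{\mathfrak C}_n\le1$. Since $\Psi$ ignores additive constants, Lemma 3.4 gives, on that event,

$$
\sqrt N\{\hat{\mathfrak C}_n-\mathfrak C\}(u,v)=\sum_{l=0}^3\omega_l(Z+Z')(z^l)+O(1+\Delta_n). \tag{3.7}
$$

This remains true if $t_1,t_2$ are rounded to the grid in the points $z^l$.

The variable $\sum_l\omega_lZ(z^l)$ is the terminal value of a martingale with jumps $O(N^{-1/3})$. By (3.4), its predictable variation is at most $L\{\sigma_S^2(u,v)+o(1)\}$, and is of this form on $\Omega_n$. The other terms in (3.7) have bounded second moments. Part 1 follows, using the martingale central limit theorem (Andersen et al. (1993), Theorem II.5.1).

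For part 2, use the rounded points and put $X_l=Z(z^l)/\{Ls(z^l)\}$ for $l=0,1,2$. For a unit vector $y$ and fixed $x>0$, (T1) and (3.4) give

$$
\mathbb P(|y\cdot X|>x)\le \exp\{-x^2L/2+o(L)\}.
$$

As $(u,v)$ varies, there are at most $e^{L+o(L)}$ distinct variables $X_1$, and the same holds for $X_2$. There are at most $e^{2L+o(L)}$ distinct vectors $X$.

Fix $\eta>0$. A union bound, with $y$ ranging over a fine finite net of the sphere, shows that all these vectors lie in $(1+\eta)\mathcal X$ with probability $1-o(1)$. In that case the terms $\omega_lZ(z^l)$, $l\le2$, have a sum of modulus at most $(1+\eta)\kappa_SL+o(L)$.

The remaining terms of (3.7), including $Z(a)$, have a supremum whose second moment is $O(L)$. This proves the bound in probability. The bound in expectation follows from the uniform integrability given by (3.6). ■

# 4 Optimality

Section 4.1 states the lower bounds and their consequences. Section 4.2 reduces them to a Gaussian problem.

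## 4.1 Exact minimax risks

For $S_0\in\Sigma$ and $c>0$, let $\Sigma(S_0,c)=\{S\in\Sigma:\|\Lambda-\Lambda_0\|_{C^\beta([0,2]^2)}<c\}$. The infima below are over all estimators, including those that know $g$ and the censoring law.

**Theorem 4.1** *Under Assumptions 1 and 2, in each of Schemes I to III, for all $S_0\in\Sigma$, $c>0$ and $(u,v)\in\mathcal C$,*

$$
\liminf_{n}\ \inf_{\tilde{\mathfrak C}}\sup_{\Sigma(S_0,c)}\frac NL\,\mathbb E\{\tilde{\mathfrak C}(u,v)-\mathfrak C(u,v)\}^2\ge\sigma_{S_0}^2(u,v),
$$

$$
\liminf_{n}\ \inf_{\tilde{\mathfrak C}}\sup_{\Sigma(S_0,c)}\frac{\sqrt N}L\,\mathbb E\sup_{\mathcal C}|\tilde{\mathfrak C}-\mathfrak C|\ge\kappa_{S_0}.
$$

Combining Theorems 3.1 and 4.1 gives the main result.

**Corollary 4.2** *Under the same assumptions, (1.1) holds over $\Sigma$ with $\sigma_*^2=\sup_\Sigma\sigma_S^2(u,v)$ and $\kappa_*=\sup_\Sigma\kappa_S$. Both constants are finite and positive, and $\hat{\mathfrak C}_n$ attains both.*

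When $w\to0$, Schemes II and III share the same $\rho=g$ and differ only through $L$. This measures the value of following the survivor.

**Corollary 4.3** *Under the same assumptions, let $w\to0$. For either loss in (1.1), the minimax risk in Scheme III divided by that in Scheme II is asymptotic to*

$$
\min\Big\{1,\ \frac{\beta\log(1/w)}{\log (nw)}\Big\}.
$$

*In particular, the ratio tends to one if $nw^{\beta+1}$ is bounded.*

**Schemes I to III (continued).** In Scheme I, the optimal pointwise and uniform errors are of orders $\sqrt{\log n/n}$ and $\log n/\sqrt n$. The rate $n^{-1/2}$ is unattainable, but only by these logarithms.

In Scheme III with $w=n^{-1/4}$, there are about $\sqrt n$ complete pairs, yet discarding all second deaths leaves both minimax risks unchanged to first order. If $nw^2\to0$, then with probability tending to one there is no complete pair, and every weight of the form $\delta_{1i}\delta_{2i}\hat g(Y_i)$ vanishes. The estimator $\hat{\mathfrak C}_n$ still converges uniformly on $\mathcal C$ at the rate $\log n/\sqrt{nw}$.

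## 4.2 Reduction to a log-correlated Gaussian field

Fix $S_0$ and $(u_0,v_0)\in\mathcal C$, and write $z_0^l=z^l(u_0,v_0)$. Unmarked quantities now refer to $S_0$. Fix a small $\eta>0$, on which constants may depend, and put $\ell=r^{1-\eta}$. Let $\mathcal U=\mathcal U_n\subset\mathcal C$ be finite sets shrinking to $(u_0,v_0)$.

The four ellipses

$$
O_l=\{z_0^l+y:\ \gamma(z_0^l)y_1^2+y_2^2/\gamma(z_0^l)<\eta^2\}
$$

have disjoint closures inside $\mathcal D$ when $\eta$ is small. Equip $\mathcal H=H_0^1(\bigcup_lO_l)$ with the norm

$$
\|\psi\|_{\mathcal H}^2=\sum_l\rho(z_0^l)\int_{O_l}\sum_{j=1}^2\frac{(\partial_j\psi)^2}{\lambda_j(z_0^l)} .
$$

The area-preserving map $y\mapsto(\gamma^{1/2}y_1,\gamma^{-1/2}y_2)$ turns $O_l$ into a disc. It turns the corresponding term of the norm into $\rho/\sqrt{\lambda_1\lambda_2}$ times the Dirichlet integral. Hence the Green function on $O_l$ is at most $s^2(z_0^l)\log(1/|x-y|)+O(1)$, and equals this expression on compact subsets.

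Let $\mu_\ell=\ell^{-2}\mu(\cdot/\ell)$, where $\mu$ is a smooth even probability density supported in the unit disc. Consider the functionals $\psi\mapsto\mu_\ell*\psi(z^l(u,v))$, for $(u,v)\in\mathcal U$ and $0\le l\le3$. Let $\psi_1,\dots,\psi_p$ be an orthonormal basis of the span of their Riesz representers, and put $\Phi=(\mu_\ell*\psi_i)_{i\le p}$.

If $z,z'$ are two of these evaluation points in the same $O_l$, then

$$
\Phi(z)\cdot\Phi(z')=s^2(z_0^l)\log\frac1{|z-z'|\vee\ell}+O(1). \tag{4.1}
$$

The product is zero for points in different ellipses. With $W\sim\mathcal N(0,I_p)$, define

$$
\mathbb G(u,v)=\sum_{l=0}^3\omega_l(u,v)\,W\cdot\Phi(z^l(u,v)).
$$

**Proposition 4.4** *There is a function $\epsilon(\eta)$, tending to zero with $\eta$ and independent of the sets $\mathcal U_n$, with the following property. For large $n$ there is a prior on $\Sigma(S_0,c)$ under which, uniformly over estimators and $x\ge0$,*

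$$
\mathbb P\big(\sqrt N\max_{\mathcal U}|\tilde{\mathfrak C}-\mathfrak C|\le x\big)\le\mathbb P\big(\max_{\mathcal U}|\mathbb G|\le(1+\epsilon(\eta))(x+1)\big)+o(1).
$$

**Lemma 4.5** *If $(u_0,v_0)$ is interior to $\mathcal C$, the sets $\mathcal U_n$ can be chosen so that*

$$\mathbb P\big(\max_{\mathcal U}\mathbb G\ge(1-2\eta)\kappa_{S_0}(u_0,v_0)L\big)\to1.$$

**Proof of Theorem 4.1.** For the first bound, take $\mathcal U=\{(u,v)\}$. By (4.1), $\mathbb G(u,v)$ has variance $(1-\eta)L\sigma_{S_0}^2(u,v)+O(1)$. Integrate the tail bound of Proposition 4.4 and use Fatou's lemma. The normalized Bayes risk has lower limit at least $(1-\eta)(1+\epsilon(\eta))^{-2}\sigma_{S_0}^2(u,v)$.

For the second bound, use the sets of Lemma 4.5. The normalized Bayes risk has lower limit at least $(1-2\eta)(1+\epsilon(\eta))^{-1}\kappa_{S_0}(u_0,v_0)$.

Let $\eta\to0$ in both bounds. In the second, take the supremum over interior points, using the continuity of $\kappa_{S_0}(\cdot,\cdot)$. ■

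# 5 Appendix

## 5.1 Classical inequalities

We write $\|\cdot\|_{\psi_1}$ for the exponential Orlicz norm, and VW for van der Vaart and Wellner (1996).

**(T1)** Let $X$ be the terminal value of a martingale started at zero, with jumps bounded by $c$ and predictable variation bounded by $v$. Then

$$\mathbb P(|X|>x)\le2\exp\{-x^2/(2v+2cx)\}$$

(van de Geer (1995), Lemma 2.1). This includes centered sums of independent bounded variables. The largest modulus of $m$ such variables has $\psi_1$-norm $\lesssim\sqrt{v\log(1+m)}+c\log(1+m)$ (VW, Lemma 2.2.10).

**(T2)** We have $\|\max_{i\le m}|X_i|\|_{\psi_1}\lesssim\log(1+m)\max_i\|X_i\|_{\psi_1}$. If a continuous process satisfies $\|X_t-X_{t'}\|_{\psi_1}\le d(t,t')$, its oscillation has $\psi_1$-norm $\lesssim\int_0^{\rm diam}\log(1+\mathsf N(x))\,dx$, where $\mathsf N$ is the packing number for $d$ (VW, Lemma 2.2.2 and Corollary 2.2.5).

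**(T3)** For a suitably measurable VC class of subsets $F$ of a set $F_0$, and i.i.d. $X_i$,

$$
\Big\|\sup_F\Big|\sum_i\{\mathbb 1_F(X_i)-\mathbb P(X_i\in F)\}\Big|\Big\|_p\lesssim\Big\|\Big\{\sum_i\mathbb 1_{F_0}(X_i)\Big\}^{1/2}\Big\|_p .
$$

The constant depends only on $p$ and the VC index (VW, Theorem 2.14.1).

**(T4)** We use the following Gaussian facts; see Anderson (1955) and Boucheron et al. (2013).

- *Anderson's inequality.* The probability that a centered Gaussian vector lies in a symmetric convex set cannot increase if the vector is shifted or its covariance is increased.
- *Logarithmic Sobolev inequality.* If $G$ is Gaussian with covariance at most $\eta^{-1}I$ and $\sqrt{dP/dG}$ is Lipschitz, then $\mathrm{KL}(P,G)\le(2\eta)^{-1}\int|\nabla\log(dP/dG)|^2dP$.
- *Sudakov–Fernique inequality.* The expected maximum of a centered Gaussian vector is monotone in the variances of its increments.
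- The variance of that maximum is at most the largest variance of a coordinate.

## 5.2 Proof of Lemma 3.2

We only consider pairs $(m,x)$ for which the segment $\{x\}\times(x+I_m)$ meets $\mathcal D$. For these pairs,

$$
\mathbb ER^m(x)=N\int_{I_m}\rho_n(x,x+y)\,dy\asymp\sqrt N .
$$

Let $G^m(x)$ be the indicator of $|R^m(x)/\mathbb ER^m(x)-1|\le N^{-1/8}$. Let $\Omega_n$ be the event that all these indicators equal one.

At a fixed $(m,x)$, Bernstein's inequality bounds the probability of a relative deviation larger than $N^{-1/8}/2$ by $2e^{-cN^{1/4}}$. Entry and exit ages have no atoms in $(0,1)$. For each $m$, we may therefore split the range of $x$ into $O(n)$ intervals, each containing at most one entry or exit on average. Each interval contains at most $N^{1/4}$ of them, except with probability $O(e^{-cN^{1/4}})$. A union bound and Assumption 2 show that $\Omega_n$ is overwhelming.

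Use the filtration generated by all the $(E_i,\varepsilon_i,C_{1i})$ and the past of the $D_{ji}$. Since $-\partial_jS/S=\lambda_j$,

$$
dM_{ji}(x)=dD_{ji}(x)-R_i(x)\lambda_j(x,x+\varepsilon_i)\,dx
$$

defines orthogonal martingales on the region considered, with no common jumps. The processes $R^m$ and $G^m$ are predictable. Define, pathwise,

$$
M(V)=\sqrt N\sum_{j,m}\sum_{i:\varepsilon_i\in I_m}\int G^m(x)\frac{b\,\Pi V_j(x,x+\varepsilon_i)}{R^m(x)}\,dM_{ji}(x).
$$

Let $\bar\lambda_j^m(x)$ be the average of $\lambda_j(x,x+\varepsilon_i)$ over the couples at risk in stratum $m$. It is within $O(b)$ of $\lambda_j(x,x+y)$ for every $y\in I_m$. On $\Omega_n$,

$$
\hat A(V)-N^{-1/2}M(V)=\sum_{j,m}\int\!\!\int_{I_m}V_j(x,x+y)\bar\lambda^m_j(x)\,dy\,dx=A(V)+O(b\|V\|_1).
$$

This proves part 1. The predictable variation is

$$
\sum_{j,m}\int\!\!\int_{I_m}G^m(x)\frac{Nb}{R^m(x)}\{\Pi V_j(x,x+y)\}^2\bar\lambda_j^m(x)\,dy\,dx .
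$$

Where $G^m(x)=1$, we have $R^m(x)=Nb\,\rho(x,x+y)(1+o(1))$ for $y\in I_m$. This gives the bounds on the variation and on the jumps. ■

## 5.3 Proof of Proposition 3.3

**1. Size of the fields.** Write $d=|x-t|$. Treating $d\le3r$ and $d>3r$ separately gives

$$
|V^0_{t,\gamma}(x)|+|\partial_\gamma V^0_{t,\gamma}(x)|\lesssim(d+r)^{-1},\qquad|\nabla V^0_{t,\gamma}(x)|\lesssim(d+r)^{-2}. \tag{5.1}
$$

For $d>3r$, we also have $|V^0_{t,\gamma}(x)-(\chi\Gamma_\gamma)(x-t)|\lesssim r/d^2$. By (5.1), $\|\Pi V^0-V^0\|_\infty\lesssim b/r^2\le1$.

The field $V^1$ is bounded and Lipschitz in $(t,\gamma)$ for the supremum norm. The function $q$ is bounded and supported in $[-r,r]$, with $\|q'\|_1\lesssim1$ and $\|q'\|_\infty\lesssim1/h$. Hence $\|V^2\|_2\lesssim1$ and $\|V^2\|_\infty\lesssim1/r$.

It follows that $\|V_{t,\gamma}\|_1\lesssim1$, that $\|V_{t,\gamma}\|_\infty\lesssim1/r$, and that

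$$
\big\|\Pi V_{t,\gamma}-\Gamma_\gamma(\cdot-t)\mathbb 1_{r<d<1/L}\big\|_2\lesssim\sqrt{\log L}.
$$

For $\gamma=\gamma(t)$, polar coordinates give

$$
\int_{r<|y|<1/L}\sum_j\lambda_j(t)\Gamma_{\gamma,j}(y)^2\,dy=\frac{\sqrt{\lambda_1(t)\lambda_2(t)}}{2\pi}(L-\log L).
$$

The annuli around separated points are disjoint, and the functions $\lambda_j/\rho$ are equicontinuous. This proves (3.4).

**2. The pilot estimators.** The smoothing bias of $\hat\lambda_j$ is $O(h^{\beta-1})=O(N^{-1/3})$. By Lemma 3.2 and (T1), its martingale part has $\psi_1$-norm $\lesssim N^{-1/2}/h\le N^{-1/3}$. Its Lipschitz constant is bounded by a fixed power of $n$. A union bound over a grid of polynomial size gives, on an overwhelming event,

$$
\sup_{\mathcal T'}|\hat\lambda_j-\lambda_j|\le N^{-3/10}. \tag{5.2}
$$

In particular, $|\hat\gamma(t')-\gamma(t)|\le L^{-2}$ whenever $|t-t'|\le r/L^2$.

**3. The interaction term.** If $r=h$, set $Z'=0$ and skip this step. Otherwise we are in Scheme III, with $w=r^2\ge N^{-1/3}$.

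Let $F_t=U_t(\lambda_2,\lambda_1)$ and $V_t^3=K_h*F_t$. By linearity of $\hat A$ and (5.2),

$$
\int U_t(\hat\lambda_1\hat\lambda_2-\lambda_1\lambda_2)=\hat A(V_t^3)-A(F_t)+O(N^{-3/5}).
$$

Integration by parts gives $|A(V^3_t)-A(F_t)|\lesssim\|\operatorname{div}F_t\|_1h^\beta\lesssim N^{-1/2}$. On $\Omega_n$, the left side above therefore equals $N^{-1/2}\{M(V_t^3)+O(1)\}$.

Next, on $\mathcal T'$,

$$
\bar H(y):=\mathbb EH(y)=n\int_{[y-w\mathbf 1,y]}g(e)\frac{S(y)}{S(e)}\,de\asymp Nw .
$$

The doubly uncensored points have mean density $\lambda_{12}\bar H$. Hence

$$
M'(U)=\sqrt N\Big\{\sum_i\frac{\delta_{1i}\delta_{2i}U(Y_i)}{\bar H(Y_i)}-\int U\lambda_{12}\Big\}
$$

is a centered i.i.d. sum. It satisfies (T1) with

$$
v\lesssim r^{-2}\|U\|_2^2,\qquad c\lesssim N^{-1/2}r^{-2}\|U\|_\infty. \tag{5.3}
$$

Put $Z'(t)=M(V_t^3)-M'(U_t)$. Since $\|U_t\|_2\lesssim r$ and $\|U_t\|_\infty\lesssim1$, it has the property stated in the Proposition.

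It remains to replace $H$ by $\bar H$ in (3.3). Cover $\mathcal T'$ by $O(w^{-2})$ squares of side $w$. For $y$ in one of them, the events $\{E<y\le Y\}$ form a VC class, and all of them require $E$ to lie in a fixed square of side $2w$. By (T3), for every $p\ge2$,

$$
\big\|\sup_{\mathcal T'}|H-\bar H|\big\|_p\lesssim w^{-2/p}(Nw)^{1/2}. \tag{5.4}
$$

Since $Nw\ge N^{2/3}$, the event that $H\ge\bar H/2$ on $\mathcal T'$ is overwhelming. Since $r^2Nw\ge N^{1/3}$, so is the event that every square of side $2r$ in $\mathcal T'$ contains $O(r^2Nw)$ doubly uncensored points. On these events, the replacement changes $\sqrt N\hat\Lambda$ by $O(N^{-1/2}\sup_{\mathcal T'}|H-\bar H|)$. By (5.4) with $p\ge4$, this quantity has bounded moments of every order.

**4. Oscillations.** Put $\tilde Z(t,\gamma)=M(V_{t,\gamma})+Z'(t)$. Combine (3.2), Lemma 3.2, step 3 and the bound $|K_h*\Lambda-\Lambda|\lesssim N^{-1/2}$. On an overwhelming event,

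$$\sup_{t\in\mathcal T}|\sqrt N\hat f(t)-\tilde Z(t,\hat\gamma(t))|$$

is at most a variable with bounded moments of every order.

For $|t-t'|\le r$, write $\tau=(|t-t'|/r)^{1/2}$ and $d_n=\tau+\sqrt L\,|\gamma-\gamma'|$. We use (5.1), the bounds on $q$, the inequality $\|f\|_2^2\le\|f\|_1\|f\|_\infty$, and $\min(1,x)\le\sqrt x$. They yield

$$
\begin{aligned}
\|V_{t,\gamma}-V_{t',\gamma'}\|_2&\lesssim d_n,&\|V_{t,\gamma}-V_{t',\gamma'}\|_\infty&\lesssim d_n/h,\\
\|U_t-U_{t'}\|_2&\lesssim r\tau,&\|U_t-U_{t'}\|_\infty&\lesssim(r/h)^{1/2}\tau .
\end{aligned}
$$

The increments of $V^3$ obey the same bounds as those of $U$. By (T1), (5.3) and $N^{-1/2}h^{-2}\le1$,

$$\|\tilde Z(t,\gamma)-\tilde Z(t',\gamma')\|_{\psi_1}\lesssim d_n.$$

Cover $\mathcal T\times[1/B,B]$ by $e^{O(L)}$ overlapping boxes of $d_n$-diameter $O(1/L)$. Choose them so that any two points with $|t-t'|\le r/L^2$ and $|\gamma-\gamma'|\le L^{-2}$ share a box. Each box has packing numbers $\mathsf N(x)\lesssim1+(Lx)^{-5}$.

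By (T2), the oscillation of $\tilde Z$ on one box has $\psi_1$-norm $O(1/L)$. The largest of these oscillations therefore has $\psi_1$-norm $O(1)$. Together with step 2, this proves (3.5). ■

## 5.4 Proof of Lemma 3.4

Recall that $\lambda_1>1/B$ and that $t_1$ stays away from the ends of $[\alpha,1-\alpha]$. For small $\|f\|_\infty$, the level defining $\tilde t_1$ is therefore reached, and by continuity it is reached with equality. Put $\tilde z^1=(\tilde t_1,\alpha)$. Then

$$\Lambda(\tilde z^1)-\Lambda(z^1)=f(a)-f(\tilde z^1).$$

Hence $|\tilde t_1-t_1|\lesssim\|f\|_\infty$, and

$$
\tilde t_1-t_1=\frac{f(a)-f(\tilde z^1)}{\lambda_1(z^1)}+O(\|f\|_\infty^2).
$$

The same holds in the second coordinate, with $\tilde z^2=(\alpha,\tilde t_2)$. Put $\tilde z^0=(\tilde t_1,\tilde t_2)$ and $\tilde z^3=a$. The minimum with one in $\Psi$ is inactive, because $\mathfrak C\le u$ is bounded away from one. Thus

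$$
\log\frac{\Psi(\Lambda+f)}{\mathfrak C}=f(a)-f(\tilde z^0)+\sum_{j=1}^2\frac{\lambda_j(z^0)}{\lambda_j(z^j)}\{f(\tilde z^j)-f(a)\}+O(\|f\|_\infty^2).
$$

The chain rule gives $\omega_j=\mathfrak C\,\lambda_j(z^0)/\lambda_j(z^j)$ for $j=1,2$. Exponentiating completes the proof. ■

## 5.5 Proof of Proposition 4.4

The dimension $p$ may grow with $n$. We compare the posterior with a Gaussian law through the logarithmic Sobolev inequality, a device used for Laplace approximations by Kasprzak et al. (2022).

**1. The prior.** For a unit vector $y$, we have $y\cdot\Phi=\mu_\ell*\psi$ with $\|\psi\|_{\mathcal H}=1$. The bound on the Green function gives the first inequality below. Moving one derivative onto $\psi$ and applying Cauchy–Schwarz gives the second:

$$
|\Phi|\lesssim\sqrt L,\qquad|\partial^\nu\Phi|\lesssim\ell^{-|\nu|}\quad(|\nu|\ge1). \tag{5.5}
$$

The constants do not depend on $p$. Let

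$$
\Theta=\{\theta\in\mathbb R^p:\ \|\partial^\nu(\theta\cdot\Phi)\|_\infty\le L^2\ell^{-|\nu|}\text{ for }|\nu|\le\lceil\beta\rceil\}.
$$

This set is symmetric and convex, and it contains the unit ball for large $n$. It is compact because convolution with $\mu_\ell$ is injective on compactly supported functions.

Let $P^*=\mathcal N(0,\eta^{-1}I_p)$. By (5.5) and Dudley's entropy bound (VW, Corollary 2.2.8), the $P^*$-mean of $\|\partial^\nu(\theta\cdot\Phi)\|_\infty$ is $O(L\ell^{-|\nu|})$. Hence $P^*(\Theta)\to1$.

Put $\zeta(\theta)=(1-\operatorname{dist}(\theta,\Theta))_+$ and take the prior $d\pi\propto\zeta^2dP^*$. It is supported in $2\Theta$, and

$$
\int|\nabla\zeta/\zeta|^2d\pi\le P^*(\Theta^c)/P^*(\Theta)\to0. \tag{5.6}
$$

For $\theta\in2\Theta$, put $f_\theta=N^{-1/2}\theta\cdot\Phi$ and $S_\theta=S_0e^{-f_\theta}$. Since $N^{-1/2}\le r^\beta$, interpolation gives

$$\|f_\theta\|_{C^\beta}\lesssim L^2(r/\ell)^\beta=L^2e^{-\eta\beta L}\to0.$$

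The function $S_\theta-S_0$ is $C^2$ with compact support in $(0,1)^2$. Adding $\partial_{12}(S_\theta-S_0)$ to the density of $S_0$ thus gives, for large $n$, a probability density with survival function $S_\theta$. The inequalities defining $\Sigma$ are strict, so $S_\theta\in\Sigma(S_0,c)$.

Moreover, $\sqrt N\|f_\theta\|_\infty(\|f_\theta\|_\infty+\|\nabla f_\theta\|_\infty)\to0$. Lemma 3.4 then gives, uniformly on $2\Theta\times\mathcal U$,

$$
\sqrt N(\mathfrak C_\theta-\mathfrak C_0)=\sum_l\omega_l\,\theta\cdot\Phi(z^l)+o(1). \tag{5.7}
$$

**2. The likelihood.** Let $\lambda_\delta$ denote $1,\lambda_1,\lambda_2,\lambda_{12}$ for $\delta=(0,0),(1,0),(0,1),(1,1)$ respectively. In all three schemes, the likelihood ratio of one couple is

$$
\frac{p_\theta}{p_0}=e^{f_\theta(E)-f_\theta(Y)}\,\frac{\lambda_\delta^\theta(Y)}{\lambda_\delta^0(Y)} .
$$

Here $f_\theta(E)=0$ in Scheme I, and the last factor is one outside the support of $f_\theta$. The rescaled score $\xi_\theta=\sqrt N\,\nabla_\theta\log p_\theta$ is

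$$
\xi_\theta=\Phi(E)-\Phi(Y)+
\begin{cases}
0&\text{if no death is observed},\\
(\partial_j\Phi/\lambda_j^\theta)(Y)&\text{if only death } j\text{ is observed},\\
\{(\lambda_1^\theta\partial_2\Phi+\lambda_2^\theta\partial_1\Phi-\partial_{12}\Phi)/\lambda_{12}^\theta\}(Y)&\text{if both are observed}.
\end{cases}
$$

Let $\tau$ equal $w/\ell$, $1/\ell$ and $1/\ell^2$ in these three cases. Then $L^2N^{-1/2}\tau\to0$ uniformly. In Schemes II and III we have $|Y-E|\le\sqrt2w$. Taylor's formula, (5.5) and the definition of $\Theta$ give, on $2\Theta$,

$$
|\xi_\theta-\xi_0|\lesssim\frac{L^2\tau^2}{\sqrt N},\qquad
\Big|\frac{p_\theta}{p_0}-1-\frac{\theta\cdot\xi_0}{\sqrt N}\Big|\lesssim\frac{L^4\tau^2}{N}. \tag{5.8}
$$

One observed death has probability $O(w)$. Two have probability $O(w^2)$ and occur only in Scheme III, where $w\le r^2\le\ell^2$. Therefore

$$
n\,\mathbb E_\theta\tau^4\lesssim N\ell^{-6}. \tag{5.9}
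$$

**3. The information matrix.** Let $J=w^{-1}\mathbb E_0\xi_0\xi_0^\top$. Take a unit vector $y$ and put $\phi=y\cdot\Phi=\mu_\ell*\psi$. We claim that, uniformly in $y$,

$$
y^\top Jy=\int\rho\sum_j\frac{(\partial_j\phi)^2}{\lambda_j}+o(1). \tag{5.10}
$$

In Schemes I and II, $y\cdot\xi_0=\sum_j\int(\partial_j\phi/\lambda_j)(x,x+\varepsilon)\,dM_j(x)$, with $M_j$ as in section 5.2. So (5.10) holds exactly with $\rho_n$ in place of $\rho$.

In Scheme III, we consider the three parts of $y\cdot\xi_0$ separately.

- We have $w^{-1}\mathbb E_0\{\phi(E)-\phi(Y)\}^2\lesssim w/\ell^2\le (r/\ell)^2\to0$.
- On $\{\delta=(1,1)\}$, the subdensity of $Y$ is $O(w^2)$. Since $\|\nabla\phi\|_2\lesssim1$ and $\|\partial_{12}\phi\|_2\lesssim1/\ell$, the double-death term also contributes $O(w/\ell^2)$.
- On $\{\delta=(1,0)\}$, the subdensity of $Y$ at $t\in\mathcal D$ is
$$\lambda_1(t)\int_0^w\frac{g(t_1-x,t_2-w)\,S(t)}{S(t_1-x,t_2-w)}\,dx=w\lambda_1(t)g(t)(1+o(1)).$$
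The case $\delta=(0,1)$ is symmetric.

The triangle inequality for the second-moment norm now gives (5.10).

Convolution with $\mu_\ell$ contracts the $L^2$ norm of each $\partial_j(\psi\mathbb 1_{O_l})$. By continuity of $\rho/\lambda_j$ at the four centers, for large $n$,

$$
J+\eta I\le(1+\epsilon(\eta))^2I,\qquad\text{with }\epsilon(\eta)\to0\text{ as }\eta\to0. \tag{5.11}
$$

**4. The posterior.** Let $\xi_{\theta,i}$ be the rescaled score of couple $i$, and put

$$
\Xi_\theta=N^{-1/2}\sum_i(\xi_{\theta,i}-\xi_{0,i})+J\theta .
$$

Since $\mathbb E_\theta\xi_\theta=\mathbb E_0\xi_0=0$,

$$
\mathbb E_\theta\Xi_\theta=-\frac n{\sqrt N}\,\mathbb E_0\Big[\xi_0\Big(\frac{p_\theta}{p_0}-1-\frac{\theta\cdot\xi_0}{\sqrt N}\Big)\Big].
$$

Test this against unit vectors. Cauchy–Schwarz, (5.8) and (5.11) give $|\mathbb E_\theta\Xi_\theta|^2\lesssim L^8nN^{-2}\mathbb E_0\tau^4$. By (5.8), the trace of the covariance of $\Xi_\theta$ is $\lesssim L^4nN^{-2}\mathbb E_\theta\tau^4$.

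Since $\beta\ge3$, we have $N^{-1}\le r^6$. With (5.9), this yields

$$
\sup_{\theta\in2\Theta}\mathbb E_\theta|\Xi_\theta|^2\lesssim L^8N^{-1}\ell^{-6}\le L^8e^{-6\eta L}\to0. \tag{5.12}
$$

Let $\pi_n$ be the posterior. Let $G_n$ be the Gaussian law with covariance $(J+\eta I)^{-1}$ and mean $(J+\eta I)^{-1}N^{-1/2}\sum_i\xi_{0,i}$. The function $\sqrt{d\pi_n/dG_n}$ is Lipschitz with compact support. Almost everywhere on $\{\zeta>0\}$,

$$
\nabla\log\frac{d\pi_n}{dG_n}=\frac{2\nabla\zeta}\zeta+\Xi_\theta .
$$

Apply the logarithmic Sobolev inequality and average over the data. By (5.6) and (5.12), $\mathbb E\,\mathrm{KL}(\pi_n,G_n)\to0$. By Pinsker's inequality, the mean total variation distance between $\pi_n$ and $G_n$ tends to zero.

**5. Conclusion.** By (5.7), for large $n$, an error of at most $x$ forces the vector $(\sum_l\omega_l\,\theta\cdot\Phi(z^l))_{(u,v)\in\mathcal U}$ into a cube of half-side $x+1$. The center of this cube depends only on the data.

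Condition on the data and replace $\pi_n$ by $G_n$, at a cost $o(1)$. By Anderson's inequality and (5.11), the probability of the cube can only increase if we center both the cube and $G_n$, and reduce the covariance to $(1+\epsilon(\eta))^{-2}I$. This is the stated bound. ■

## 5.6 Proof of Lemma 4.5

**1. Choice of the points.** Fix an integer $m$ and put $Q=\lfloor\ell^{-1/m}\rfloor$. Then $m\log Q=(1-\eta)L+o(1)$. To each word $\mathbf i\in\{0,\dots,\lfloor Q/2\rfloor\}^m$, associate

$$x_{\mathbf i}=L^{-1}\sum_{k=1}^mi_kQ^{-k}.$$

Let $\mathcal U$ consist of the $(u,v)$ for which $z^0(u,v)=z_0^0+(x_{\mathbf i},x_{\mathbf j})$ for some words $\mathbf i,\mathbf j$. These sets shrink to $(u_0,v_0)$, and $\log|\mathcal U|\le2L$.

If the longest common prefix of $\mathbf i$ and $\mathbf i'$ has length $k<m$, then

$$Q^{-k-1}/(4L)\le|x_{\mathbf i}-x_{\mathbf i'}|\le Q^{-k}/L.$$

Consider two points $(\mathbf i,\mathbf j)$ and $(\mathbf i',\mathbf j')$, with common prefixes of lengths $k_1$ and $k_2$ in the two coordinates. By (4.1), the covariance of $\mathbb G$ at these points is

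$$
\{\sigma_0^2\min(k_1,k_2)+\sigma_1^2k_1+\sigma_2^2k_2+\sigma_3^2m\}\log Q+O(L/m)+o(L). \tag{5.13}
$$

Here the $\sigma_l$ are evaluated at $(u_0,v_0)$, and the constant in $O(L/m)$ does not depend on $m$.

**2. Comparison with a hierarchical field.** Write $\mathbf i|k$ for the prefix of length $k$. With independent standard normal variables, define

$$
\mathbb H(\mathbf i,\mathbf j)=\sqrt{\log Q}\,\sum_{k=1}^m\big(\sigma_0W^0_{\mathbf i|k,\mathbf j|k}+\sigma_1W^1_{\mathbf i|k}+\sigma_2W^2_{\mathbf j|k}\big).
$$

The term in $\sigma_3^2$ in (5.13) cancels from increments. For large $n$, the increment variances of $\mathbb H$ therefore exceed those of $\mathbb G$ by at most $2c_0L/m$, with $c_0$ independent of $m$.

Add independent $\mathcal N(0,c_0L/m)$ variables to the coordinates of $\mathbb G$ and apply the Sudakov–Fernique inequality; compare Chatterjee (2005). Since $\log|\mathcal U|\le2L$,

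$$
\mathbb E\max\mathbb G\ge\mathbb E\max\mathbb H-2L\sqrt{c_0/m}. \tag{5.14}
$$

**3. The maximum of $\mathbb H$.** Choose the pairs of digits one level at a time, maximizing the current summand. Each level uses fresh variables, so

$$
\mathbb E\max\mathbb H\ge m\sqrt{\log Q}\ \mathbb E\max_{0\le i,j\le Q/2}(\sigma_0W^0_{ij}+\sigma_1W^1_i+\sigma_2W^2_j).
$$

Take $x$ in the interior of $\mathcal X$, with positive coordinates. We use the Gaussian tail estimate and concentration of binomial variables. Since $x_1^2<2$, the number of $i$ with $W_i^1\ge x_1\sqrt{\log Q}$ is $Q^{1-x_1^2/2+o_P(1)}$. Likewise, $Q^{1-x_2^2/2+o_P(1)}$ indices $j$ satisfy $W_j^2\ge x_2\sqrt{\log Q}$.

For each resulting pair, independently, $W_{ij}^0\ge x_0\sqrt{\log Q}$ has probability $Q^{-x_0^2/2+o(1)}$. Since $x_0^2+x_1^2+x_2^2<4$, some pair satisfies all three inequalities with probability tending to one. The negative part of the one-level maximum has bounded mean. Optimizing over $x$ gives

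$$
\mathbb E\max\mathbb H\ge\{(1-\eta)\kappa_{S_0}(u_0,v_0)-o(1)\}L .
$$

Choose $m$ so that $2\sqrt{c_0/m}<\eta\,\kappa_{S_0}(u_0,v_0)/2$. By (T4), $\max\mathbb G$ has variance $O(L)$. The Lemma follows from (5.14) and Chebyshev's inequality. ■
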